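# Hypergraph Modeling and the Power of Order: Exact Resolution Limits of Homogeneous and Inhomogeneous Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the order of a hypergraph helps when real-valued data are clustered by a hypergraph cut. Suppose that $n$ points are sampled from two $d$-dimensional manifolds at distance $\delta$. We ask for which $\delta$ some $m$-way similarity makes the true clusters a sparse cut, compared with every partition of near-chance accuracy. For $2\le m\le d+1$, we prove that the limit is $\delta=n^{-\alpha_m}$ for homogeneous cuts and $\delta=n^{-\beta_m}$ for arbitrary splitting functions, where

$$
\alpha_m=\frac{2(m-1)}{m(d-1)+2},\qquad
\beta_m=\frac2d\left(1-\binom{d}{m-1}\Big/\binom{2d}{m-1}\right).
$$

For $m\ge d+2$ both exponents equal $2/d$. The lower bounds hold for arbitrary measurable similarities of polynomial precision. Spectral clustering of a contracted matrix attains both exponents. Hence each additional order gives a polynomial gain until $m=d+2$ and none afterwards, and inhomogeneous cuts are strictly stronger at every intermediate order.

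## 1 Introduction

Graph cuts are a standard tool for clustering real-valued data. One turns each data point into a vertex, weights each pair by a kernel, and looks for a partition with a small normalized cut.

Hypergraphs allow a weight to depend on $m$ points at once. Saito (2022) asked how real-valued data should be modeled in this way. He proposed the biclique kernel, which exists for every even order, and connected its cut to weighted kernel $k$-means and to a heat kernel. In his experiments, accuracy improved with the order only up to a point. He left open the treatment of odd orders, of other similarities, and of general splitting functions. These questions share a more basic one: what is the best that any hypergraph model of order $m$ can do?

This paper answers that question for two clusters lying on manifolds, where the quality of a model is the smallest gap it can resolve. Graphs are known to resolve gaps of about $n^{-1/d}$. Arias-Castro, Chen, and Lerman (2011) reached about $n^{-2/d}$ with an order that grows with $n$. We find the exact exponent at every fixed order, optimized over all similarities and all splitting functions.

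The answer has two unexpected features. First, orders below $d+2$ are useful, although any $d+1$ points lie on a $d$-dimensional flat. Order three already beats every graph, in every dimension. Second, symmetry is costly. In high dimension, symmetric and half-symmetric tensors lose about a fraction $1/m$ of the exponent $2/d$. An inhomogeneous model loses at most a fraction $2^{1-m}$.

We make four contributions. i) We give two isometry-invariant similarities, defined for odd and even orders. ii) We prove that spectral clustering with them recovers the clusters exactly, up to the exponents $\alpha_m$ and $\beta_m$. iii) We prove matching lower bounds for all models of order $m$. iv) We deduce a strict hierarchy of orders, and a strict separation between homogeneous and inhomogeneous cuts. *Proofs are collected in the Appendix.*

## 2 Related Work

This section places our result among hypergraph cuts and among guarantees for manifold clustering.

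Hypergraph cuts include the star and clique cuts (Zhou, Huang, and Schölkopf 2006), total variation (Hein et al. 2013), tensor contraction (Ghoshdastidar and Dukkipati 2015), and general splitting functions (Li and Milenkovic 2017; Veldt, Benson, and Kleinberg 2022). Agarwal, Branson, and Belongie (2006) showed that many hypergraph Laplacians reduce to graph Laplacians. Whether observed gains are due to higher-order information is still debated (Bu et al. 2026). These works mainly concern a given hypergraph, whereas we optimize over the ways of building one from data.

For pairwise kernels, Arias-Castro (2011) proved recovery when $\delta\gg(\log n/n)^{1/d}$. Kinger, Dyballa, and Zucker (2026) give a threshold for mutual nearest-neighbor graphs. The closest work to ours is that of Arias-Castro, Chen, and Lerman (2011), which localizes the flatness affinity of Chen and Lerman (2009). Their affinity needs $m\ge d+2$, and their main theorem takes $m$ nearly logarithmic in $n$. It also allows noise and more than two clusters, which we do not treat. Related work on intersecting clusters includes Alaluusua et al. (2025) and Chen, Little, and Narayan (2025). To our knowledge, neither the intermediate exponents nor a lower bound over all $m$-way similarities was known.

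We borrow three ideas. Our affine defect resembles the objective of sparse manifold clustering (Elhamifar and Vidal 2011). We count rooted paths by the second moment method, as in Spencer (1990). The lower bound uses the shift property of Laplace noise familiar from differential privacy (Dwork et al. 2006).

## 3 Manifolds and Uniform Hypergraphs

This section fixes the data distribution and the class of models.

Fix $D>d\ge1$, an order $m\ge2$, and a constant $B$ that is sufficiently large in terms of $d$. An *instance with gap $\delta$* consists of the following.

- Two compact connected $d$-dimensional $C^2$ submanifolds $M_0,M_1\subset\mathbb R^D$ without boundary. Each has reach at least $1$, and $\operatorname{dist}(M_0,M_1)\ge\delta$.
- Probability measures $\mu_0,\mu_1$ on them, with densities in $[1/B,B]$.

Reach at least $1$ means that every point at distance less than $1$ from the manifold has a unique nearest point on it. The pairs $(x_i,y_i)$, $i\in[n]$, are independent. Each label $y_i$ is a fair bit, and $x_i\sim\mu_{y_i}$. Only the $x_i$ are observed.

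A *model of order $m$* is a measurable function

$$
W:(\mathbb R^D)^m\times\{0,1\}^m\to[0,1]
$$

that vanishes on the two constant patterns in $\{0,1\}^m$. It gives the cost of each way of splitting $m$ points, and it may depend on $n$ and $\delta$. For a partition $\sigma\in\{0,1\}^n$, define

$$
\mathrm{Cut}(\sigma):=\sum_{e\in[n]^m}W(x_e;\sigma_e),\qquad
\mathrm{NCut}(\sigma):=\mathrm{Cut}(\sigma)\left(\frac1{\mathrm{vol}_0(\sigma)}+\frac1{\mathrm{vol}_1(\sigma)}\right).
$$

Here the *degree* of vertex $i$ is $\mathrm{Cut}(\mathbf 1_{\{i\}})$, and $\mathrm{vol}_s(\sigma)$ is the total degree of the vertices with $\sigma_i=s$. We set $\mathrm{NCut}=\infty$ if a volume is zero. Indices in $e$ may repeat, so smaller edges are included.

We call a model *homogeneous* if, for a constant $\Gamma\ge1$,

$$
W(x;\tau)\le\Gamma\, W(x;\tau')\quad\text{for all }x\text{ and all nonconstant }\tau,\tau'.
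$$

This covers the star, clique, and total variation cuts for any similarity. It also covers the contraction of any nonnegative symmetric tensor, or half-symmetric tensor in the sense of Saito (2022). Indeed, after averaging over the symmetries, the splitting function is the cut function of a clique or a biclique, and both graphs are connected. General models include the inhomogeneous cuts of Li and Milenkovic (2017). We do not assume submodularity.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$, uniformly over instances. Throughout, $n$ is large, and $c,C$ denote positive constants that depend only on the fixed parameters.

## 4 Hypergraph Cut and Resolution

This section defines when a model succeeds and states the main theorem.

Let $\mathrm{err}(\sigma)$ be the fraction of labels on which $\sigma$ differs from $y$, minimized over swapping the two labels. A model *resolves the gap $\delta$* if it has the following two properties.

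1. Its nonzero values are at least $n^{-p}$, for some constant $p$.
2. For every fixed $L\ge1$, w.o.p. every $\sigma$ with $\mathrm{NCut}(\sigma)\le L\cdot\mathrm{NCut}(y)$ has $\mathrm{err}(\sigma)\le0.49$.

The first property is polynomial precision. The second asks that constant-factor approximations to the cut problem be better than guessing. It is a weak form of approximation stability (Balcan, Blum, and Gupta 2013). Overwhelming probability is also the form of the guarantee of Arias-Castro, Chen, and Lerman (2011).

Put $k:=\min(m-2,d)$ and

$$
\alpha_m:=\frac{2(k+1)}{(k+2)d-k},\qquad
\beta_m:=\frac1d\left(2-\prod_{i=1}^{k}\frac{d-i}{2d-i}\right).\tag{1}
$$

These are the exponents in the abstract.

**Theorem 1.** *Let $\delta=n^{-\gamma}$ with $\gamma>0$.*

*(i) If $\gamma<\beta_m$, some model of order $m$ resolves $\delta$. If $\gamma>\beta_m$, none does.*

*(ii) If $\gamma<\alpha_m$, some homogeneous model of order $m$ resolves $\delta$. If $\gamma>\alpha_m$, none does.*

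**Corollary 1.** *Both exponents increase strictly from $1/d$ at $m=2$ to $2/d$ at $m=d+2$, and are constant afterwards. We have $\alpha_m<\beta_m$ for $3\le m\le d+1$. Moreover, $1-d\beta_m/2\le2^{1-m}$ for all $d$, whereas $1-d\alpha_m/2\to1/m$ as $d\to\infty$.*

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m\ge6$ |
|---|---|---|---|---|---|
| $d=1$ | 1 | 2 | 2 | 2 | 2 |
| $d=2$ | 1/2 | 4/5, 5/6 | 1 | 1 | 1 |
| $d=3$ | 1/3 | 1/2, 8/15 | 3/5, 19/30 | 2/3 | 2/3 |
| $d=4$ | 1/4 | 4/11, 11/28 | 3/7, 13/28 | 8/17, 69/140 | 1/2 |

*Table 1: The exponents $\alpha_m,\beta_m$. A single entry means that they coincide.*

The next three sections give both directions of Theorem 1 in a stronger form.

## 5 Formulation of Two Multi-way Similarities

This section constructs the optimal similarities. The idea is that an approximate affine relation among nearby points restricts their labels.

Let $\lambda\in\mathbb R^m$ satisfy $\sum_i\lambda_i=0$ and $\sum_i|\lambda_i|\le4$. Define the *affine defect* of a tuple $x=(x_1,\dots,x_m)$ by

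$$
Q(x,\lambda):=\Big|\sum_i\lambda_ix_i\Big|+\sum_i|\lambda_i|\,|x_i-x_1|^2.
$$

The first term is the error of the relation. The second bounds the effect of curvature.

**Lemma 1.** *There is $C_0=C_0(m)$ with the following property. If $x_1,\dots,x_m\in M_0\cup M_1$ and $\big|\sum_{i:\,x_i\in M_1}\lambda_i\big|\ge1/(2m)$, then $Q(x,\lambda)\ge\delta/C_0$.*

We define two $\{0,1\}$-valued similarities. Each equals $1$ exactly when $Q(x,\lambda)<\delta/C_0$ for some $\lambda$ with sum zero of the following form.

- *Flat similarity* $\kappa_{\rm flat}$: $\lambda_1=-1$, and $\lambda_i\ge1/(2m)$ for $i\ge2$.
- *Anchored similarity* $\kappa_{\rm anc}$: $\lambda_2=1$, and $\sum_{i\ge3}|\lambda_i|\le1/2$.

Both are invariant under isometries, and evaluating either is a convex problem in $\lambda$. Writing $|\tau|$ for the number of ones in $\tau$, the corresponding models are

$$
W_{\rm flat}(x;\tau):=\kappa_{\rm flat}(x)\frac{|\tau|(m-|\tau|)}{m^2},\qquad
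W_{\rm anc}(x;\tau):=\kappa_{\rm anc}(x)\,\mathbf 1[\tau_1\ne\tau_2].
$$

The flat model is homogeneous and uses the standard star cut. The anchored model has a submodular inhomogeneous splitting function. Its last $m-2$ points serve only as witnesses that the first two belong together.

For a flat $\lambda$, every nonempty proper subset of coordinates has a sum of absolute value at least $1/(2m)$. For an anchored $\lambda$, every subset containing exactly one of the indices $1,2$ has a sum of absolute value at least $1/2$. Lemma 1 therefore gives, for both models and every sample,

$$
\mathrm{Cut}(y)=0.\tag{2}
$$

## 6 Proposed Algorithm

This section shows that contraction followed by spectral clustering attains both exponents.

Both splitting functions are cut functions of graphs on $[m]$. Summing these graphs over the tuples with $\kappa=1$, and dropping loops, gives a symmetric *contracted matrix* $A$ with

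$$
\mathrm{Cut}(\sigma)=\sum_{i<j}A_{ij}\mathbf 1[\sigma_i\ne\sigma_j].
$$

Let $D_v$ be its degree matrix.

> **Algorithm 1.** Input: data, $m$, and $\delta$.
> 1. Form $A$ from $\kappa_{\rm flat}$ or $\kappa_{\rm anc}$.
> 2. Compute two independent eigenvectors for the two largest eigenvalues of $D_v^{-1}A$.
> 3. Apply $2$-means to the embedded points.

The matrix $D_v^{-1}(D_v+A)D_v^{-1}$ is positive semidefinite. With this Gram matrix and the degrees as weights, the weighted kernel $2$-means objective equals $\mathrm{NCut}$ plus a constant (Dhillon, Guan, and Kulis 2007). Thus both models have a kernel $k$-means interpretation at every order, including odd ones.

**Theorem 2.** *Suppose that either*

*(a) the model is anchored and $\delta\ge C(\log^3n/n)^{\beta_m}$ for a sufficiently large $C$, or*

*(b) the model is flat and $\delta=n^{-\gamma}$ with $0<\gamma<\alpha_m$.*

*Then w.o.p. the connected components of $A$ are exactly the two clusters. In that case the true partition is the only one with $\mathrm{NCut}=0$, and Algorithm 1 returns it.*

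The exponents can be understood as follows. A flat edge has diameter about $h=\sqrt\delta$, and one of its points lies within $h^2$ of the affine span of the others. The expected degree is about $(nh^d)^{m-1}h^{d-k}$, which is large when $\gamma<\alpha_m$.

An anchored edge can use several scales. Its first two points are near neighbors. Each witness explains part of their remaining displacement. As that residual shrinks, the next witness needs a smaller coefficient, so it may lie farther away, where there are more candidates. The product in (1) comes from compounding these gains.

## 7 Splitting Functions and the Lower Bound

This section shows that no other similarity or splitting function does better. The next theorem needs no assumption on precision.

**Theorem 3.** *Let $\delta=n^{-\gamma}$ and let $W$ be a model of order $m$. Suppose that either*

*(a) $\gamma>\beta_m$, or*

*(b) $\gamma>\alpha_m$ and $W$ is homogeneous.*

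*Then there are an instance with gap $\delta$, a data-dependent set $Z\subset[n]$, and an event $\mathcal E$ of probability at least $1-n^{-c}$ on which $|Z|\le n^{1-c}$, with the following property. Let $\tilde\sigma$ equal $y$ on $Z$ and consist of fresh fair bits outside $Z$. Then*

$$
\mathbb E[\mathrm{Cut}(\tilde\sigma)\mathbf 1_{\mathcal E}]\le L_0\,\mathbb E[\mathrm{Cut}(y)\mathbf 1_{\mathcal E}]+e^{-n^c},\tag{3}
$$

*where $L_0=1+n^{-c}$ in case (a) and $L_0=3\Gamma$ in case (b).*

So beyond $\beta_m$, replacing almost every label by a coin flip leaves the expected cut essentially no larger.

The proof uses two parallel random surfaces. For almost every vertex, and every tuple containing it, a small deformation moves that vertex to the position of the other surface and fixes the rest of the tuple. A function of the tuple cannot tell such a deformation from a change of label. The exponent $\beta_m$ is the threshold for the existence of these deformations.

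## 8 Conclusion

We have determined the resolution exponent of hypergraph cuts at every fixed order, with and without homogeneity. Contracting a hypergraph to a matrix loses nothing in the optimal exponent. What matters is the number of points that a similarity sees, and whether those points may play different roles.

The lower bound has a definite scope. It concerns cut objectives, in expectation or with overwhelming probability. Excluding success with probability merely $1-o(1)$ needs a moment condition in our proof (Appendix E). We also do not exclude algorithms that exploit a vanishing relative difference between cuts. More than two nearby clusters, and manifolds of higher smoothness, remain open.

# Appendix

## A On Reach and Proof of Lemma 1

We use two standard facts about a closed submanifold $M$ of reach at least $1$ (Federer 1959, Theorem 4.18; Niyogi, Smale, and Weinberger 2008, Section 5). Let $P_x$ be the orthogonal projection onto the tangent space $T_x$.

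**(R1)** For $x,x'\in M$, we have $\operatorname{dist}(x'-x,T_x)\le|x'-x|^2/2$.

**(R2)** For an absolute constant $\rho_*>0$, there is a continuous map $\psi_x$ from the ball of radius $\rho_*$ in $T_x$ to $M$ such that $P_x(\psi_x(z)-x)=z$ and $|\psi_x(z)-x-z|\le|z|^2$.

Projection does not increase volume. Hence, for $x\in M_s$ and every Borel subset $U$ of this ball,

$$
\mu_s(\psi_x(U))\ge\mathrm{Leb}(U)/B.\tag{4}
$$

**Proof of Lemma 1.** Put $I_s=\{i:x_i\in M_s\}$ and $\Lambda=\sum_{I_1}\lambda_i$. The points

$$
w_1=\Lambda^{-1}\sum_{I_1}\lambda_ix_i,\qquad w_0=-\Lambda^{-1}\sum_{I_0}\lambda_ix_i
$$

are affine combinations of points of $M_1$ and of $M_0$, respectively. They satisfy $|w_1-w_0|\le2mQ$.

Fix $s$. Among the $x_i$ with $i\in I_s$, let $p$ be one nearest to $x_1$. Then $|x_i-p|\le2|x_i-x_1|$ for $i\in I_s$. By (R1), the component of $w_s-p$ normal to $T_p$ has length at most $4mQ$. By Cauchy–Schwarz, $|w_s-p|^2\le64m^2Q$.

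If $|w_s-p|\le\rho_*$, then (R2) gives $\operatorname{dist}(w_s,M_s)\le4mQ+|w_s-p|^2$. Otherwise $\operatorname{dist}(w_s,M_s)\le|w_s-p|\le|w_s-p|^2/\rho_*$. In both cases the distance is at most $Cm^2Q$. The triangle inequality gives $\delta\le C_0Q$. ∎

## B Proof of Theorem 2(a)

### B.1 Reduction to nearby pairs

This reduction is used for both models. Put $a=(\log^2n/n)^{1/d}$.

By (4), a maximal $a/4$-separated subset of $M_s$ has $O(a^{-d})$ points. Again by (4), w.o.p. each of them is within $a/4$ of a sample point from $M_s$. The closed balls of radius $a/2$ around these sample points then cover the connected set $M_s$. So joining points at distance at most $a$ connects each cluster.

By (2), $A$ has no edge between the clusters. By a union bound over pairs, it remains to prove the following statement.

*Condition on two sample points $x,x'\in M_s$ with $|x-x'|\le a$. Then w.o.p. they are connected in $A$.*

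The last sentence of Theorem 2 then follows. A partition with zero cut is constant on components, and the top eigenspace of $D_v^{-1}A$ is spanned by the component indicators.

Below, $T=T_x$, $\psi=\psi_x$, and $u=P_x(x'-x)$.

### B.2 Choice of scales

Let $N=n/\log^3n$ and $\delta_0=N^{-\beta_m}$. For $1\le j\le k+1$, define

$$
\omega_j=\prod_{i=j}^k\frac{d-i}{2d-i},\qquad b_j=N^{(\omega_j-1)/d},\qquad r_{j-1}=\delta_0/b_j.
$$

The $b_j$ are nondecreasing, with $b_1\ge N^{-1/d}$ and $b_j=o(1)$ for $j\le k$. Also $r_0=N^{-1/d}$, $r_k=\delta_0$, and $a=o(r_0)$. Since $(2d-j)\omega_j=(d-j)\omega_{j+1}$, we have

$$
b_j^d\,(r_j/r_{j-1})^{d-j}=1/N\qquad(1\le j\le k).\tag{5}
$$

### B.3 Choice of witnesses

If $k=0$, no witness is needed. Otherwise split the remaining sample into $k$ batches of nearly equal size. We find $z_j\in T$ such that $\psi(z_j)$ belongs to batch $j$ and

$$
|z_j|\le3b_j,\qquad\operatorname{dist}(z_j,V_{j-1})\ge b_j,\qquad\operatorname{dist}(u,V_j)\le r_j,\tag{6}
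$$

where $V_j=\operatorname{span}(z_1,\dots,z_j)$ and $V_0=\{0\}$.

Suppose that $z_1,\dots,z_{j-1}$ have been found. Choose a unit vector $e\in T$ orthogonal to $V_{j-1}$ such that $u\in V_{j-1}+te$ with $|t|\le r_{j-1}$. Consider the points $z=z'+\tau e+w\in T$ with

$$
z'\in V_{j-1},\quad|z'|\le b_j,\quad\tau\in[b_j,2b_j],\quad
w\perp V_{j-1}+\mathbb Re,\quad|w|\le b_jr_j/r_{j-1}.
$$

Each such $z$ satisfies (6), because $u-(t/\tau)z$ lies within $|t||w|/\tau\le r_j$ of $V_{j-1}$. By (5), this region has volume at least $c/N$. By (4), batch $j$ misses its image under $\psi$ with probability at most $e^{-c\log^3n}$.

### B.4 The affine defect

In the Gram–Schmidt basis, the matrix with columns $z_i/b_i$ is triangular. Its entries are bounded by $3$ and its diagonal entries are at least $1$. So every $v\in V_j$ has a unique expansion in $z_1,\dots,z_j$, and the $i$th coefficient is at most $C|v|/b_i$ in absolute value.

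Let $\Pi_j$ be the projection onto $V_j$, and write $\Pi_ku=\sum_ic_iz_i$. Taking $v=\Pi_ku$ gives $\sum_i|c_i|\le Ca/b_1\le1/2$. Next take $v=\Pi_ju-\Pi_{j-1}u$, which has length at most $r_{j-1}$. Summing over $j\ge i$ gives $|c_i|\le Cr_{i-1}/b_i$. Therefore

$$
|c_i|\,b_i^2\le C\delta_0.
$$

Take the tuple $(x,x',\psi(z_1),\dots,\psi(z_k))$ with coefficients

$$
\lambda=\Big(-1+\sum_ic_i,\ 1,\ -c_1,\ \dots,\ -c_k\Big).
$$

If $m>k+2$, pad it with copies of $x$ with coefficient zero. By (R1), (R2), and (6),

$$
Q\le|u-\Pi_ku|+Ca^2+C\sum_i|c_i|b_i^2\le C\delta_0,
$$

where we used $a^2\le N^{-2/d}\le\delta_0$. By assumption this is less than $\delta/C_0$. So $x$ and $x'$ are adjacent in $A$. ∎

## C Proof of Theorem 2(b)

We prove the statement in B.1. For $m=2$ it holds because $a=o(\delta)$. Let $m\ge3$, and put

$$
h=\sqrt{\delta/(20C_0)},\qquad\theta=h^{d-k},\qquad N=\lfloor nh^d/\log^3n\rfloor.
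$$

By (1), $(nh^d)^{m-1}\theta$ has order $n^{(m-1)(1-\gamma/\alpha_m)}$. With $\varepsilon=(1-\gamma/\alpha_m)/2$, we get

$$
\theta^{-1}\le(Nn^{-\varepsilon})^{m-1}.\tag{7}
$$

In particular $Nn^{-\varepsilon}\ge1$ and $a\le h/2$.

Let $\Omega$ be the ball of radius $h$ in $T$. Call $(z_1,\dots,z_m)\in\Omega^m$ *flat* if $z_1$ is within $h^2$ of a convex combination of the other points with all weights at least $1/(2m)$. By (R2), the image of a flat tuple has $Q\le19h^2$, so it has $\kappa_{\rm flat}=1$. By (R1), the same holds when we use $x'$ as the image of $u$.

### C.1 Probability of one path

Fix an integer $\ell>2/\varepsilon$. A *path* has junctions $J_0=0,J_1,\dots,J_{\ell-1},J_\ell=u$. Its $l$th edge has $z_2=J_{l-1}$, $z_3=J_l$, and $m-2$ private points $z_1,z_4,\dots,z_m$. Let the $R=\ell(m-1)-1$ free points be independent and uniform in $\Omega$. Let $F$ be the event that all edges are flat.

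We first show that

$$
\mathbb P(F)\ge c\,\theta^\ell.\tag{8}
$$

With probability at least $c$, all points other than the $z_1$'s lie in $\Omega/2$, and in each edge $z_2,\dots,z_{k+2}$ span a simplex of $k$-volume at least $ch^k$. This holds uniformly in $u$, because each edge has at most one fixed point. The allowed convex combinations then contain a translate of this simplex scaled by $1/2$. Its $h^2$-neighborhood lies in $\Omega$ and has volume at least $ch^kh^{2(d-k)}=ch^d\theta$. This gives (8).

Next, fix all but one point of an edge. Since all weights are at least $1/(2m)$, flatness forces the remaining point to lie within $2mh^2$ of the affine span of the others. This span has dimension at most $k$. For a uniform point, the probability is at most $C\theta$.

### C.2 Overlapping paths

Let $S$ be a nonempty set of free positions, and condition on their values $z_S$. Choose an edge $l^*$ with a private position outside $S$ if there is one, and an arbitrary edge otherwise.

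Each edge *owns* its private positions. Each edge before $l^*$ also owns its right junction, and each edge after $l^*$ also owns its left junction. So every edge except $l^*$ owns $m-1$ positions, and $l^*$ owns $m-2$.

Let $q$ be the number of edges whose owned positions all lie in $S$. Expose the edges from both ends toward $l^*$. When an edge is exposed, the positions it does not own are already known. The last bound in C.1 gives $\mathbb P(F\mid z_S)\le C\theta^{\ell-q}$. By (7) and (8),

$$
N^{-|S|}\,\frac{\sup\mathbb P(F\mid z_S)}{\mathbb P(F)}\le CN^{-|S|}(Nn^{-\varepsilon})^{(m-1)q}.\tag{9}
$$

If $l^*$ has a private position outside $S$, then $(m-1)q\le|S|$, and (9) is at most $Cn^{-\varepsilon}$. Otherwise $S$ contains all private positions, so $|S|\ge\ell$. In this case $(m-1)q\le|S|+1$, and (9) is at most $CNn^{-\varepsilon\ell}\le C/n$.

Now take $N$ independent uniform candidates for each free position. Let $X$ count the choices of one candidate per position that satisfy $F$. Grouping pairs of choices by the set $S$ on which they agree gives

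$$
\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{S\ne\varnothing}N^{-|S|}\,\frac{\sup\mathbb P(F\mid z_S)}{\mathbb P(F)}=o(1).
$$

Hence $\mathbb P(X>0)\ge1/2$.

By (4), the law of each remaining sample point is a mixture in which one component, of weight $ch^d$, is the image under $\psi$ of the uniform law on $\Omega$. By the Chernoff bound, w.o.p. at least $RN\lceil\log^2n\rceil$ points come from this component. They give $\lceil\log^2n\rceil$ independent trials. So w.o.p. some flat path joins $x$ to $x'$. ∎

## D Proof of Theorem 3

If $m\ge d+2$, then $\alpha_m=\beta_m$ and case (b) follows from case (a). So in case (b) we assume $m\le d+1$. It suffices to work in $\mathbb R^{d+1}\subset\mathbb R^D$.

Choose $\gamma'<\gamma$ with $\gamma'>\beta_m$ in case (a) and $\gamma'>\alpha_m$ in case (b). Put

$$
\Delta=n^{-\gamma'},\qquad\eta=(\gamma-\gamma')/2,\qquad\text{so that }\ \delta/\Delta=n^{-2\eta}.
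$$

### D.1 A random instance

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$. Fix a smooth function $\chi$ with $\chi(t)=1$ for $|t|\le2$ and $\chi(t)=0$ for $|t|\ge3$. For each dyadic $\rho\in[\delta,1]$, fix a maximal $\rho$-separated subset of $\mathbb S$. For each point $z$ of this subset, take the $d+2$ functions

$$
\rho^2\chi\Big(\frac{t-z}\rho\Big),\qquad\rho\,(t-z)_i\,\chi\Big(\frac{t-z}\rho\Big)\quad(1\le i\le d+1).
$$

Let $f_\xi$ be the linear combination of all these functions with coefficient vector $\xi$. There are $n^{O(1)}$ coefficients. The supports have bounded overlap at each scale, so $\|f_\xi\|_{C^2}\le C\|\xi\|_\infty\log n$.

Let the coefficients be independent, each with density proportional to $\exp(-n^\eta|\cdot|)$. Independently, let $t_1,\dots,t_n$ be uniform on $\mathbb S$, and let $y$ be uniform on $\{0,1\}^n$. Set

$$
x_i(\xi,y)=\big(2+f_\xi(t_i)+2\delta y_i\big)\,t_i.
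$$

The event $\mathcal G=\{\|\xi\|_\infty\le1/\log^2n\}$ fails with probability at most $\exp(-n^{\eta/2})$. We check that each $\xi\in\mathcal G$ defines an instance with gap $\delta$.

Both surfaces are $o(1)$-close in $C^2$ to the sphere of radius $2$, which gives the density bounds. They are convex with principal curvatures below $1$, so their reach is at least $1$ by Blaschke's rolling theorem. Finally, the function $|x|-2-f_\xi(x/|x|)$ is $2$-Lipschitz on $\{|x|\ge1\}$. It equals $0$ on one surface and $2\delta$ on the other, so their distance is at least $\delta$.

### D.2 Moving vertices between the surfaces

Fix $t_1,\dots,t_n$ and a tuple $e$. Call a set $U$ of vertices of $e$ *movable in $e$* if some $\zeta$ with $\|\zeta\|_1\le Cn^{-2\eta}$ satisfies

$$
f_\zeta(t_i)=2\delta\,\mathbf 1_U(i)\quad\text{for every vertex }i\text{ of }e.
$$

If $y$ vanishes on such a set $U$, then $x_e(\xi+\zeta,y)=x_e(\xi,y+\mathbf 1_U)$. A shift by $\zeta$ changes the density of $\xi$ by a factor at most $\exp(n^\eta\|\zeta\|_1)$. So, for every measurable $\Phi\ge0$,

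$$
K^{-1}\,\mathbb E_\xi\Phi(x_e(\xi,y))\le\mathbb E_\xi\Phi(x_e(\xi,y+\mathbf 1_U))\le K\,\mathbb E_\xi\Phi(x_e(\xi,y)),\tag{10}
$$

where $K=\exp(Cn^{-\eta})$.

We use shifts of the following form. Let $v$ be a vertex, $\rho\in[\delta,1]$ a dyadic radius, and $g$ an affine function. Choose a net point $z$ at scale $\rho$ with $|z-t_v|\le\rho$. Then $g(t)\chi((t-z)/\rho)=f_\zeta(t)$ for some $\zeta$ with

$$
\|\zeta\|_1\le C\big(|g(t_v)|/\rho^2+|\nabla g|/\rho\big).\tag{11}
$$

This function equals $g$ when $|t-t_v|\le\rho$, and it vanishes when $|t-t_v|\ge4\rho$.

Let $v$ be a vertex of $e$. Consider the $q\le m-1$ other vertices $i$ of $e$ with $|t_i-t_v|\le1$. Project the vectors $t_i-t_v$ onto the tangent space of $\mathbb S$ at $t_v$. List the projections as $p_1,\dots,p_q\in\mathbb R^d$ in order of increasing length. Define

$$
R_j=|p_j|,\quad r_j=\operatorname{dist}(0,\operatorname{aff}(p_1,\dots,p_j))\quad(1\le j\le q),\qquad R_{q+1}=1,\quad r_0=R_1.
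$$

**Lemma 2.** *If $r_jR_{j+1}\ge\Delta$ for some $0\le j\le q$, then $\{v\}$ is movable in $e$.*

*Proof.* There is an affine function on $\mathbb R^d$ that equals $2\delta$ at $0$, vanishes at $p_1,\dots,p_j$, and has slope at most $2\delta/r_j$. For $j=0$, take a constant. Let $g$ be its composition with the projection of $t-t_v$.

Choose a dyadic $\rho\in(R_{j+1}/8,R_{j+1}/4]$. Since $r_j\le R_{j+1}$, we have $\rho\ge\sqrt\Delta/8\ge\delta$. The resulting $f_\zeta$ equals $2\delta$ at $t_v$. It vanishes at the first $j$ listed vertices because $g$ does, and at all other vertices of $e$ because the cutoff does. By (11), $\|\zeta\|_1\le C\delta/(r_jR_{j+1})\le Cn^{-2\eta}$. ∎

### D.3 Counting configurations

Given $t_v$, the projections of the other sample points in this cap are independent, with subprobability densities bounded by a constant.

**Lemma 3.** *Let $j\le d$, and let $s_1,\dots,s_j$ and $b_2,\dots,b_j$ be positive. Consider the ordered $j$-tuples of other sample points in the cap that satisfy $|p_1|\le s_1$ and*

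$$
|p_1|\le|p_i|\le b_i,\qquad r_i\le2(s_i/s_{i-1})\,r_{i-1}\qquad(2\le i\le j).
$$

*Their expected number is at most*

$$
Cn^js_1^d\prod_{i=2}^jb_i^d\,(s_i/s_{i-1})^{d-i+1}.
$$

*Proof.* Condition on $p_1,\dots,p_{i-1}$, which are almost surely linearly independent. Write their affine span as $w+V$, with $w\perp V$ and $|w|=r_{i-1}\le b_i$. Let $\bar p$ be the projection of $p_i$ onto $V^\perp$. Then $r_i$ is the distance from $0$ to the line through $w$ and $\bar p$. Computing the area of the triangle $0,w,\bar p$ in two ways gives

$$
\operatorname{dist}\big(p_i,\operatorname{span}(p_1,\dots,p_{i-1})\big)=|\bar p-w|\,\frac{r_i}{r_{i-1}}\le4b_i\frac{s_i}{s_{i-1}}.
$$

So $p_i$ lies in a set of volume at most $Cb_i^d(s_i/s_{i-1})^{d-i+1}$. Multiply these bounds and sum over the tuples. ∎

Suppose that a configuration has $q\ge1$ and $r_q<\Delta$. Its *type* $(s_1,\dots,s_J)$ is defined as follows. Let $J\ge1$ be the first index with $r_J<\Delta$, and put $s_J=\Delta$. For $i<J$, choose $s_i\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $s_i/2<r_i\le s_i$. The $s_i$ are nonincreasing, the conditions on $|p_1|$ and $r_i$ in Lemma 3 hold, and there are $O(\log^mn)$ types.

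### D.4 The exceptional set in case (a)

Let $Z$ consist of the vertices $v$ for which the hypothesis of Lemma 2 fails in some tuple containing $v$. We show that $\mathbb P(v\in Z)\le n^{-c}$.

If $m\ge d+2$, failure at $j=0$ requires another sample point with $|p_1|<\sqrt\Delta$. This has probability at most $Cn\Delta^{d/2}\le n^{-c}$, because $\gamma'>2/d$.

Let $m\le d+1$. Failure at $j=q$ gives $q\ge1$ and $r_q<\Delta$. So the configuration has a type, with $J\le m-1\le d$. Failure at the other indices gives $|p_i|\le2\Delta/s_{i-1}$ for $2\le i\le J$.

Fix a type. We will show that one of its prefixes is unlikely to occur. Define $u_j$ by $n^{u_j}=n(\Delta/s_j)^d$, so that $u_J=1$. By Lemma 3, the expected number of prefixes of length $j$ is at most $Cn^{S_j}$, where

$$
S_1=2-d\gamma'-u_1,\qquad S_j=S_{j-1}+u_{j-1}-a_j(u_j-u_{j-1}),\qquad a_j=\frac{d-j+1}d.
$$

Put $T_j=S_j+a_ju_j$ and $\nu_j=(1+a_j)/a_{j-1}\ge1$. Then

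$$
T_1=2-d\gamma',\qquad T_j=\nu_jT_{j-1}-(\nu_j-1)S_{j-1}.
$$

Let $S_*=\min_{j\le J}S_j$. The recursion gives $T_j-S_*\le\nu_j(T_{j-1}-S_*)$. Also $T_J-S_*\ge a_J$, since $u_J=1$. Therefore

$$
2-d\gamma'-S_*\ \ge\ \frac{a_J}{\prod_{j=2}^J\nu_j}\ =\ \prod_{i=1}^{J-1}\frac{d-i}{2d-i}\ \ge\ 2-d\beta_m.
$$

Hence $S_*\le-d(\gamma'-\beta_m)$. A configuration can occur only if all its prefixes occur. Apply Markov's inequality to the minimizing prefix and sum over types. This gives

$$
\mathbb P(v\in Z)\le Cn^{-d(\gamma'-\beta_m)}\log^mn\le n^{-c}.
$$

### D.5 The exceptional set in case (b)

Take a dyadic $\rho_0\in[\sqrt\Delta,2\sqrt\Delta)$ and put $H=4^m\rho_0$. Let $v\in Z$ if some tuple containing $v$ has all its $t_i$ within $H$ of $t_v$, and has $q\ge1$ and $r_q<\Delta$.

Fix a type and apply Lemma 3 with $j=J$ and $b_i=H$. We have $s_1\le2H$, all ratios $s_i/s_{i-1}$ are at most $1$, and all exponents are at least $d-J+1$. So the expected count is at most

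$$
C(nH^d)^J(\Delta/H)^{d-J+1}\le Cn^{J(1-\gamma'/\alpha_{J+1})}.
$$

Since $\alpha_{J+1}\le\alpha_m<\gamma'$, we again obtain $\mathbb P(v\in Z)\le n^{-c}$.

Let $e$ contain a vertex $v\notin Z$ and at least one other vertex. We claim that some nonempty proper subset of its vertices is movable.

If all points of $e$ are within $H$ of $t_v$, then $r_q\ge\Delta$, and Lemma 2 applies with $j=q$. Otherwise some point lies beyond distance $H$. One of the $m$ annuli

$$
\rho<|t-t_v|\le4\rho,\qquad\rho=4^l\rho_0,\quad0\le l<m,
$$

contains no point of $e$. Use (11) with this $\rho$ and with $g=2\delta$. It shows that the set of vertices within $\rho$ of $t_v$ is movable. This set is nonempty and proper.

### D.6 Comparison of the cuts

In both cases $Z$ depends only on $t=(t_1,\dots,t_n)$. By Markov's inequality, after decreasing $c$, the event $\mathcal E=\{|Z|\le n^{1-c}\}$ has probability at least $1-n^{-c}$. We now condition on $t$ and compare the cuts one tuple at a time.

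*Case (a).* On a tuple $e$, the labelings $y$ and $\tilde\sigma$ differ in at most $m$ vertices, each of which is a movable singleton. By (10),

$$
\mathbb E_\xi W(x_e(\xi,y);\tilde\sigma_e)\le K^m\,\mathbb E_\xi W(x_e(\xi,\tilde\sigma);\tilde\sigma_e).
$$

The labeling $\tilde\sigma$ is uniform, as is $y$. Averaging over the labelings and summing over $e$ gives

$$
\mathbb E[\mathrm{Cut}(\tilde\sigma)\mid t]\le K^m\,\mathbb E[\mathrm{Cut}(y)\mid t].
$$

*Case (b).* Tuples contained in $Z$, and tuples with a single vertex, cost the same under $y$ and $\tilde\sigma$. Every other tuple has a nonempty proper movable set $U$. Put $\kappa(x)=\max_\tau W(x;\tau)$. Use (10) to compare the constant labelings $\mathbf 0$ and $\mathbf 1$ of $e$ with the distinct nonconstant labelings $\mathbf 1_U$ and $\mathbf 1-\mathbf 1_U$. This gives

$$
\mathbb E\,W(x_e;\tilde\sigma_e)\le\mathbb E\,\kappa(x_e)\le(1+K)\,\mathbb E\big[\kappa(x_e)\mathbf 1[y_e\text{ nonconstant}]\big]\le3\Gamma\,\mathbb E\,W(x_e;y_e).
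$$

In both cases, $Y=(\mathrm{Cut}(\tilde\sigma)-L_0\mathrm{Cut}(y))\mathbf 1_{\mathcal E}$ satisfies $\mathbb EY\le0$. Since $Y\ge-L_0n^m$, we have

$$
\mathbb E[Y\mid\mathcal G]\le2L_0n^m\,\mathbb P(\mathcal G^c)\le e^{-n^c}.
$$

So some $\xi\in\mathcal G$ has $\mathbb E[Y\mid\xi]\le e^{-n^c}$. Its instance satisfies (3). ∎

## E Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The positive statements follow from Theorem 2, since the nonzero costs of both models are at least $1/m^2$.

For the negative statements, suppose that $W$ resolves $\delta$, and take the instance from Theorem 3. Put $L_1=2$ in case (a) and $L_1=3\Gamma$ in case (b), so that $L_0\le L_1$. Let $\mathcal S$ be the success event in the definition of resolution, with $L=2^{m+2}L_1$.

Let $X$ be the expectation of $\mathrm{Cut}(\tilde\sigma)$ over the fresh bits alone. On each tuple, every labeling that agrees with $y$ on $Z$ has probability at least $2^{-m}$. So every $\sigma$ that agrees with $y$ on $Z$ satisfies $\mathrm{Cut}(\sigma)\le2^mX$.

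Define such a $\sigma$ as follows. In each cluster, sort the vertices outside $Z$ by degree, and flip the lighter half, rounded down. Then $\mathrm{vol}_s(\sigma)\ge\mathrm{vol}_s(y)/2$ for $s=0,1$. On $\mathcal E$ we also have $\mathrm{err}(\sigma)=1/2-o(1)$.

On $\mathcal E\cap\mathcal S$, it follows that $\mathrm{NCut}(\sigma)>L\cdot\mathrm{NCut}(y)$, and hence $\mathrm{Cut}(\sigma)>(L/2)\,\mathrm{Cut}(y)$. In particular $\mathrm{Cut}(\sigma)$ is positive, so it is at least $n^{-p}$. Thus

$$
X\ge2L_1\mathrm{Cut}(y)\quad\text{and}\quad X\ge2^{-m}n^{-p}\qquad\text{on }\mathcal E\cap\mathcal S.\tag{12}
$$

Consequently

$$
\mathbb E\big[(X-L_1\mathrm{Cut}(y))\mathbf 1_{\mathcal E}\big]\ge2^{-m-1}n^{-p}\,\mathbb P(\mathcal E\cap\mathcal S)-L_1n^m\,\mathbb P(\mathcal S^c)\ge cn^{-p}.
$$

This contradicts (3). ∎

**Remark.** Suppose that on this instance $V=\mathrm{Cut}(y)\mathbf 1_{\mathcal E}$ satisfies $\mathbb EV^2\le C_2(\mathbb EV)^2$ for a constant $C_2\ge1$. Then a model of polynomial precision fails with probability at least $1/(5C_2)$. To see this, assume $\mathbb P(\mathcal S)\ge1/2$, since otherwise there is nothing to prove. Then (3) and (12) give $\mathbb EV\ge cn^{-p}$ and $\mathbb E[V\mathbf 1_{\mathcal S}]\le(1/2+o(1))\,\mathbb EV$. The claim follows by applying Cauchy–Schwarz to $\mathbb E[V\mathbf 1_{\mathcal S^c}]$.

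**Proof of Corollary 1.** By (1),

$$
1-\frac{d\alpha_m}2=\frac{d-k}{(k+2)d-k},\qquad
1-\frac{d\beta_m}2=\prod_{i=0}^k\frac{d-i}{2d-i}\le\frac{d-k}{2^k(2d-k)}.
$$

Both quantities decrease strictly from $1/2$ at $k=0$ to $0$ at $k=d$. Each factor of the product is at most $1/2$, which gives the bound $2^{1-m}$. The first formula gives the limit $1/m$.

For the strict inequality, it suffices to show $2^k(2d-k)>(k+2)d-k$ when $1\le k\le d-1$. For $k=1$ this says $d>1$. For $k\ge2$ it follows from $2^k\ge k+2$ and $2d-k>d$. ∎
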